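# Smooth conditional quantization: when Zador's formula holds and when it fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of a bounded response $Y\in\mathbb R^p$ by $M$ points that depend on a covariate $X\in[0,1]^d$. The pair $(X,Y)$ has a density, and the mean $q$-th power of the gradients of the points is subject to a fixed budget, with $1<q<\infty$. High-resolution theory suggests that $M^{2/p}$ times the least distortion converges to the infimum of Zador's functional over the point densities that the budget allows. We determine exactly when this is true for all densities and all positive budgets. For $M$ labelled prediction functions, it is true if and only if $p=1$ or $p>d$. For unordered sets of $M$ points, it is true if and only if $p=1$, $p>d$ or $q\le2$. In these cases a plug-in estimate attains the limit.

**Index Terms:** Regression analysis, vector quantization, Zador's theorem, roughness constraint, multiple-valued functions.

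## 1 Introduction

A single forecast says little about a response $Y$ whose conditional distribution given $X$ is multimodal. Loubes and Pelletier (2016) proposed to issue $M$ forecasts $c_1(x),\dots,c_M(x)$ forming an optimal quantizer of the conditional distribution, and they analyzed a nearest-neighbor estimate at a fixed $x$. The same loss is used to train winner-takes-all networks (Letzelter et al., 2024; Delattre et al., 2025). The optimal points can jump as $x$ varies, and Loubes and Pelletier left open the problem of requiring them to vary smoothly.

We address this problem for large $M$, under a budget on the mean $q$-th power of the gradients. Without a covariate, quantization at high resolution splits into two independent tasks (Zador, 1982; Bucklew, 1984; Bouchitté et al., 2002). One chooses a density of points, and one arranges the points locally in the best possible pattern. The second task contributes only a universal constant.

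A smoothness budget clearly restricts the first task. If it does not interfere with the second, the optimal distortion is given by a convex problem over point densities. We call this statement *Zador's formula*. It is not automatic, because moving a point density cheaply may require groups of points to pass through one another, which disturbs the local pattern.

The paper makes three contributions.

- We decide for every $d$, $p$ and $1<q<\infty$ whether Zador's formula holds for all densities with bounded response and all positive budgets. The answer depends on whether the points carry labels:

| | $p=1$ or $p>d$ | $2\le p\le d$, $q\le2$ | $2\le p\le d$, $q>2$ |
|---|---|---|---|
| ordered (labelled) points | holds | fails | fails |
| unordered points | holds | holds | fails |

- We write the convex problem explicitly for ordered points, and for unordered points when $q=2$.
- When the formula holds, we attain it from data, whatever the growth of $M$ with the sample size.

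Letzelter et al. (2024) apply Zador's theorem at each $x$, with no constraint linking different values of $x$. Van der Hoog et al. (2018) study continuously moving centers for a fixed number of centers and a time parameter. Energies of measure-valued maps, without any distortion term, are studied by Brenier (2003) and Lavenant (2019, 2023). Lavenant shows that such maps need not be superpositions of ordinary functions when $d\ge2$. The closest antecedent of our construction for $q\le2$ is the work of Burago and Ivanov (2004) and De Rosa et al. (2024) on surfaces and multiple-valued graphs with a prescribed distribution of slopes. We must also control the positions of the points at the scale $M^{-1/p}$. The two-slope counterexample and the use of laminates are inspired by Ball and James (1987).

Section 2 sets up the problem and Section 3 states the results. Section 4 describes the counterexample, and Section 5 discusses what remains open. The proofs are in Section 6, with two technical lemmas in Appendix A.

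## 2 Smooth quantization of conditional distributions

Let $\Omega=[0,1]^d$, let $\mathcal B(t)$ be the closed ball of radius $t$ about the origin in $\mathbb R^p$, and put $\mathcal B=\mathcal B(R)$. Throughout, $(X,Y)$ has a density $f$ on $\Omega\times\mathcal B$, and $q\in(1,\infty)$ is fixed. We write $|\cdot|$ for Euclidean and Frobenius norms, and for volume.

### 2.1 Vector quantization at high resolution

Let $e_n$ be the least value of $\int_{[0,1]^p}\operatorname{dist}(y,a)^2dy$ over $n$-point sets $a$. Then $Z_p:=\lim n^{2/p}e_n=\inf_n n^{2/p}e_n$ is positive, and $Z_1=1/12$. For integrable $g\ge0$ with bounded support, Zador's theorem states that

$$n^{2/p}\min_{\#a\le n}\int g(y)\operatorname{dist}(y,a)^2dy\to Z_p\Big(\int g^{p/(p+2)}\Big)^{(p+2)/p}. \tag{1}$$

See Graf and Luschgy (2000, Theorem 6.2). By dominated convergence, $M^{2/p}$ times the least distortion of an unconstrained conditional quantizer tends to

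$$V_\infty=Z_p\int_\Omega\Big(\int f(x,y)^{p/(p+2)}dy\Big)^{(p+2)/p}dx .$$

### 2.2 Predictors

An *ordered predictor* of size $M$ is a list of Lipschitz functions $c_1,\dots,c_M:\Omega\to\mathbb R^p$, called branches. An *unordered predictor* is a Lipschitz map $x\mapsto c(x)=\{c_1(x),\dots,c_M(x)\}$ into multisets of size $M$, equipped with the optimal matching distance. These are Almgren's multiple-valued functions. Every ordered predictor defines an unordered one, but the points of an unordered predictor may be permuted as $x$ runs around a loop.

We use three facts from De Lellis and Spadaro (2011, Theorems 1.7 and 1.13; 2015, Theorem 2.1). They are classical for ordered predictors.

- **(F1)** A Lipschitz map from a subset of $\mathbb R^d$ into multisets of size $M$ extends to $\mathbb R^d$. The Lipschitz constant grows by a factor depending only on the dimensions and $M$.
- **(F2)** For almost every $x_0$ there are matrices $Dc_j(x_0)$ such that $c(x)$ is within $o(|x-x_0|)$ of $\{c_j(x_0)+Dc_j(x_0)(x-x_0)\}_j$.
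- **(F3)** The graph of $c$, viewed as a current, has no boundary above the interior of $\Omega$.

The *distortion* and the *roughness* of $c$ are

$$\mathcal E(c)=\mathbb E\min_j|Y-c_j(X)|^2,\qquad \mathcal R(c)=\frac1M\sum_{j=1}^M\int_\Omega|Dc_j|^q\,dx .$$

In either class of predictors, set

$$\mathcal E_M^\star(r)=\inf\{\mathcal E(c): c\text{ has size }M,\ \mathcal R(c)\le r\}.$$

Projection onto $\mathcal B$ increases neither $\mathcal E$ nor $\mathcal R$, so this infimum may be taken over $\mathcal B$-valued predictors.

### 2.3 Point measures

The *point measure* of $c$ is $\lambda_c=M^{-1}\sum_j\delta_{c_j(x)}(dy)\,dx$. Let $\lambda$ be a probability measure with first marginal $dx$, and let $\lambda_a$ be the density of its absolutely continuous part. Define

$$\mathcal Z(\lambda)=Z_p\iint f\lambda_a^{-2/p},\qquad \mathcal D(\lambda)=\inf\big\{\liminf_n\mathcal R(u_n):\lambda_{u_n}\to\lambda\text{ weakly}\big\}.$$

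Here $0\cdot\infty=0$, and the $u_n$ are $\mathcal B$-valued predictors of arbitrary sizes in the class considered. Thus $\mathcal D(\lambda)$ is the roughness needed to produce $\lambda$ with no regard to the local pattern. Both functionals are convex; for $\mathcal D$ this follows by taking unions of copies of predictors. The candidate limit is

$$V(r)=\inf\{\mathcal Z(\lambda):\mathcal D(\lambda)\le r\}.$$

### 2.4 Conservation laws

For a $p\times d$ matrix $A$, write $(A\otimes A)^{ki}_{\alpha\beta}=A^k_\alpha A^i_\beta$. Define $J_c$ and $S_c$ like $\lambda_c$, with $\delta_{c_j(x)}$ weighted by $Dc_j$ and by $Dc_j\otimes Dc_j$ respectively. Test (F3) against forms containing at most one $dy_i$. This shows that $(\lambda_c,J_c,S_c)$ solves

$$\partial_{x_\alpha}\lambda+\sum_k\partial_{y_k}J^k_\alpha=0, \tag{2}$$

$$\partial_{x_\alpha}J^i_\beta-\partial_{x_\beta}J^i_\alpha+\sum_k\partial_{y_k}\big(S^{ki}_{\alpha\beta}-S^{ki}_{\beta\alpha}\big)=0 \tag{3}$$

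in the sense of distributions on $\mathring\Omega\times\mathbb R^p$.

We call a triple $(\lambda,J,S)$ of compactly supported finite measures *admissible* if it solves (2) and (3), the first marginal of $\lambda$ is $dx$, and the matrix measure $\begin{pmatrix}\lambda&J^\top\\J&S\end{pmatrix}$ of order $1+pd$ is positive semidefinite.

## 3 Asymptotic analysis

**Theorem 1.** *Let $f$ be any density on $\Omega\times\mathcal B$, let $1<q<\infty$ and let $r>0$. In both classes, $\liminf_M M^{2/p}\mathcal E_M^\star(r)\ge V(r)$. Moreover,*

$$\lim_{M\to\infty}M^{2/p}\,\mathcal E^\star_M(r)=V(r) \tag{4}$$

*in each of the following cases:*

*(a) $p=1$ or $p>d$, for either class of predictors;*

*(b) $q\le2$, for unordered predictors.*

Suppose that $X$ has a positive density. By Hölder's inequality, $\mathcal Z$ has the unique minimizer $\lambda^\star(x,\cdot)\propto f(x,\cdot)^{p/(p+2)}$, with value $V_\infty$. In cases (a) and (b), Theorem 1 and Lemma 1 below then show that smoothness is asymptotically free exactly when $r\ge\mathcal D(\lambda^\star)$.

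No case can be added to this list.

**Theorem 2.** *Let $2\le p\le d$. Consider either ordered predictors with $1<q<\infty$, or unordered predictors with $2<q<\infty$. There exist a $C^1$ density $f$ on $\Omega\times\mathcal B$ and a budget $r>0$ such that*

$$\liminf_{M\to\infty}M^{2/p}\,\mathcal E_M^\star(r)>V(r)=V_\infty .$$

In this example the budget suffices to produce the ideal point density, but not to arrange the points efficiently as well. The two theorems also separate the two classes. If $2\le p\le d$ and $q\le2$, there are $f$ and $r$ for which unordered predictors reach $V_\infty$ and ordered predictors do not.

The limit can be written without reference to sequences of predictors.

**Proposition 1.** *Let $r>0$.*

*(i) For ordered predictors, $V(r)$ is the infimum of $\mathcal Z(\mathbb E\lambda_U)$ over random functions $U\in W^{1,q}(\Omega;\mathcal B)$ with $\mathbb E\int|DU|^q\le r$. Here $\lambda_U=\delta_{U(x)}(dy)\,dx$.*

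*(ii) For unordered predictors and $q=2$, $V(r)$ is the infimum of $\mathcal Z(\lambda)$ over admissible triples on $\Omega\times\mathcal B$ with $\int\operatorname{tr}dS\le r$.*

The energy in (i) is the Lagrangian lifting studied by Lavenant (2023).

Finally, let $\hat f_n$ be a density estimate on $\Omega\times\mathcal B$ with $\mathbb E\|\hat f_n-f\|_1\le\varepsilon_n\to0$. For Lipschitz $f$ and an i.i.d. sample of size $n$, a histogram gives $\varepsilon_n=O(n^{-1/(d+p+2)})$. Given any $M_n\to\infty$, choose $\eta_n\to0$ with $\eta_nM_n\to\infty$ and $\eta_n^{-2/p}\varepsilon_n\to0$. Consider the predictors of size $M_n$ and roughness at most $r$ that contain a fixed regular grid, covering $\mathcal B$, of about $\eta_nM_n$ constant branches. Let $\hat c_n$ minimize the distortion under $\hat f_n$ among them, up to $o(M_n^{-2/p})$.

**Corollary 1.** *In cases (a) and (b) of Theorem 1, $M_n^{2/p}\,\mathbb E[\mathcal E(\hat c_n)]\to V(r)$.*

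## 4 Example: two crossing clusters

Let $2\le p\le d$, and let $P:\mathbb R^d\to\mathbb R^p$ keep the first $p$ coordinates. Fix an open cube $\Omega_0$ and a closed cube $\Omega_1\subset\mathring\Omega$ with $\overline{\Omega_0}\subset\mathring\Omega_1$. Let $\chi_0$ be a smooth cutoff equal to $1$ on $\Omega_0$ and to $0$ outside $\Omega_1$.

Take three independent random elements: a uniform sign $\sigma$, a vector $W$ uniform on $[-5,5]^p$, and a vector $W'$ with a smooth density supported in $\mathcal B(1)$. With $W_n=\lfloor nW\rfloor/n$ and $0\le\theta\le1$, set

$$U^{n,\theta}(x)=\sigma Px+W+(1-\chi_0(x))(W_n-W)+\theta W' .$$

Let $\lambda^{n,\theta}=\mathbb E\lambda_{U^{n,\theta}}$ and $r_n=\mathbb E\int|DU^{n,\theta}|^q$. The budget $r_n$ does not depend on $\theta$, and $r_n\to|P|^q=p^{q/2}$. We take $R$ large enough to contain all values; other radii follow by scaling.

For $\theta>0$ the measure $\lambda^{n,\theta}$ has a smooth density, equal to $\lambda_0=10^{-p}$ on $\Omega_0\times\mathcal B(3)$. Define the $C^1$ density

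$$f^{n,\theta}\propto(\lambda^{n,\theta})^{1+2/p}.$$

Its ideal point density is $\lambda^{n,\theta}$. Independent copies of $U^{n,\theta}$ show that $\mathcal D(\lambda^{n,\theta})\le r_n$, so $V(r_n)=V_\infty$ in both classes. We shall prove Theorem 2 with $f=f^{n,\theta}$ and $r=r_n$, for all large $n$ and all $\theta>0$ small enough in terms of $n$.

Informally, the thin components outside $\Omega_1$ fix the slopes $\pm P$. The budget then forces two clouds of points to cross above $\Omega_0$. Since $P$ is onto, the points cannot all avoid one another.

## 5 Discussion

The three positive cases have different causes. When $p=1$, sorting removes crossings. When $p>d$, any two slopes share a direction in which their relative motion vanishes, so the points can travel in separate lanes. When $q\le2$ and labels are dropped, almost all nearby points can move together, while a vanishing fraction of fast points takes care of the constraint (3).

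Our results concern first derivatives, averaged over the points, in the limit $M\to\infty$. We do not treat $q=1$ or $q=\infty$, or the computation of $\hat c_n$. In the setting of Theorem 2 we prove a strict gap, but we do not determine its size or show that the limit exists.

## 6 Proofs

Section 6.1 proves the lower bound in Theorem 1, and Sections 6.2 to 6.4 prove the upper bounds. Theorem 2 is proved in Section 6.5, and the remaining statements in Section 6.6.

### 6.1 The lower bound

**Lemma 1.** *If $c_n$ has size $M_n\to\infty$ and $\lambda_{c_n}\to\lambda$, then $\liminf M_n^{2/p}\mathcal E(c_n)\ge\mathcal Z(\lambda)$.*

*Proof.* Fix $\eta>0$ and adjoin the lattice $(\eta M_n)^{-1/p}\mathbb Z^p$ to $c_n(x)$. Let $h_n(x,y)$ be $M_n^{2/p}$ times the squared distance from $y$ to the enlarged set. These functions are uniformly bounded. Along a subsequence realizing the lower limit, they converge weak-$*$ to some $h$.

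Let $C\subset\Omega$ and $C'\subset\mathbb R^p$ be closed cubes of equal side. Let $N_n(x)$ count the points of the enlarged set within $\sqrt p\,(\eta M_n)^{-1/p}$ of $C'$. Since $Z_p=\inf_n n^{2/p}e_n$,

$$\int_{C'}h_n(x,y)\,dy\ge Z_p|C'|^{1+2/p}(N_n(x)/M_n)^{-2/p}.$$

Also $\limsup\int_CN_n/M_n\le\lambda(C\times C')+\eta|C\times C'|$. By Jensen's inequality, the mean of $h$ over $C\times C'$ is at least $Z_p\big(\lambda(C\times C')/|C\times C'|+\eta\big)^{-2/p}$. Shrinking the cubes gives $h\ge Z_p(\lambda_a+\eta)^{-2/p}$ almost everywhere. Integrate against $f$ and let $\eta\to0$. □

The first assertion of Theorem 1 follows by weak compactness and the definition of $\mathcal D$.

### 6.2 Attainable densities and streams

For $c$ of size $M$, put $h_c(x,y)=M^{2/p}\operatorname{dist}(y,c(x))^2$. Given an integrable $\rho\ge0$, call $(\rho,r)$ *attainable* if, for all $T,\varepsilon>0$, there are predictors $c_M$ of size $M$ with

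$$\limsup_M\mathcal R(c_M)\le r+\varepsilon,\qquad \limsup_M\iint f\,(h_{c_M}\wedge T)\le\iint f\,\big(Z_p\rho^{-2/p}\wedge T\big)+\varepsilon .$$

Attainability persists when $\rho$ decreases or $r$ increases. By dominated convergence, the attainable pairs form a closed subset of $L^1(\Omega\times\mathcal B)\times\mathbb R$. Below, $*$ denotes convolution in $y$.

**Lemma 2.** *(i) If $r>0$ and $(\lambda_a,r)$ is attainable, then $\limsup M^{2/p}\mathcal E_M^\star(r)\le\mathcal Z(\lambda)$.*

*(ii) Suppose that $(\lambda_u*g,\mathcal R(u))$ is attainable for every predictor $u$ and every $g$ in some smooth approximate identity. Then (4) holds.*

*Proof.* (i) Fix $\eta\in(0,1)$. A grid of $\lfloor\eta M\rfloor$ constant branches makes $h_c\le T(\eta)$ on $\Omega\times\mathcal B$. Join it to the predictor of size $M-\lfloor\eta M\rfloor$ supplied by the definition, with $T=T(\eta)$ and $\varepsilon<\eta r$. The union eventually has roughness below $r$. The upper limit of its normalized distortion is at most $(1-\eta)^{-2/p}(\mathcal Z(\lambda)+\varepsilon)$. Let $\eta\to0$.

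(ii) Let $\lambda_{u_n}\to\lambda$ and $\mathcal R(u_n)\to\mathcal D(\lambda)\le r$. The functions $\lambda_{u_n}*g$ are bounded in $W^{1,q}(\Omega\times\mathcal B)$. By Rellich's theorem they converge in $L^1$ to $\lambda*g$, which dominates $\lambda_a*g$. Since $\lambda_a*g\to\lambda_a$ along the approximate identity, $(\lambda_a,r)$ is attainable. Apply (i). □

A *flow* consists of predictors $c_M$ of size $M$ and finitely many convex polytopes in $\Omega$ with disjoint interiors, called *cells*. Over each cell, $c_M$ is the union of a Lipschitz remainder and a fixed number of *streams*. Stream $i$ consists of affine branches $x\mapsto w+A_ix$, where the slope $A_i$ depends only on $i$ and the cell. Its intercepts $w$ are bounded and satisfy $M^{-1}\sum\delta_w\to a_i(w)\,dw$.

The *density* of stream $i$ is $\rho_i(x,y)=a_i(y-A_ix)$ over each cell, and $0$ off the cells. The roughness of the flow is $\limsup\mathcal R(c_M)$.

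A stream can be *rearranged* as follows. Let $K'$ be a polytope in the interior of a cell $K$, and let $\chi$ be a cutoff supported in $K$ and equal to $1$ on $K'$. Take equally many new intercepts $w'$, bounded and with limiting density $a_i'$. Match them optimally with the old ones, and add $\chi(x)(w'-w)$ to each branch. This preserves the class of the predictor and installs the new intercepts over $K'$. By Minkowski's inequality it changes $\mathcal R^{1/q}$ by at most

$$\|\nabla\chi\|_q\,\mathsf W_q(a_i,a_i')+o(1), \tag{5}$$

where $\mathsf W_q$ is the Wasserstein distance between measures of equal mass.

**Lemma 3.** *If a flow has roughness $r$, then $(\max_i\rho_i,r)$ is attainable.*

*Proof.* Rearrange each stream using the sets that Lemma 4 provides for its own density $a_i$. By (5) the roughness is unchanged. For $x\in K'$, apply Lemma 4 to stream $i$ on the set of $y$ where $i$ is the first index maximizing $\rho_i(x,y)$. Integrate in $x$ by the reverse Fatou lemma. This shows that $\max_i\rho_i$, restricted to the sets $K'$, is attainable. Let each $K'$ increase to its cell. □

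### 6.3 Proof of Theorem 1(a)

We verify the hypothesis of Lemma 2(ii) for a predictor $u$ of size $Q$.

**The case $p=1$.** Sorting gives Lipschitz branches $u_1\le\dots\le u_Q$. Take $g$ Gaussian, put $\rho=\lambda_u*g$, and let $U(x,\cdot)$ be the quantile function of $\rho(x,\cdot)$. It is Lipschitz in $x$, uniformly in the level. Wherever all the $u_j$ are differentiable,

$$D_xU=\frac{\sum_jg(U-u_j)\,Du_j}{\sum_jg(U-u_j)} .$$

Jensen's inequality gives $\int_\Omega\int_0^1|D_xU|^q\le\mathcal R(u)$.

Set $c_j(x)=U(x,(j-\frac12)/M)$. By convergence of Riemann sums, $\limsup\mathcal R(c)\le\mathcal R(u)$. The gaps between consecutive points are $(1+o(1))/(M\rho)$, uniformly on compact sets. Hence $h_c$ converges weak-$*$ to $\rho^{-2}/12$ on $\Omega\times\mathcal B$. Since $t\mapsto t\wedge T$ is concave, $(\rho,\mathcal R(u))$ is attainable.

**The case $p>d$.** Take $g$ with compact support.

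*Step 1: an initial flow.* By (F2) and Vitali's theorem, finitely many disjoint small cubes cover all but volume $\varepsilon$ of $\Omega$ and have the following properties. On each cube, $u$ is within $\varepsilon$ times the side of its tangent map at the center. Also, the mean energy density on the cube is within $\varepsilon$ of its value at the center.

Replace $u$ by this tangent map on the concentric cube shrunk by the factor $1-\varepsilon$. Fill the remaining shell using (F1), with a Lipschitz constant independent of $\varepsilon$. As $\varepsilon\to0$, the new predictors converge uniformly to $u$ and their roughness tends to $\mathcal R(u)$.

Take the union of $\lfloor M/Q\rfloor$ translates of the new predictor, by bounded vectors whose empirical law tends to $g$. Complete it with fewer than $Q$ constants. We obtain a flow with $Q$ streams per cell. Its roughness is arbitrarily close to $\mathcal R(u)$, and $\sum_k\rho_k$ is arbitrarily close to $\lambda_u*g$ in $L^1$.

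*Step 2: separating two streams.* Fix $i\ne j$ and $\varepsilon>0$. We modify the flow so that $\iint\rho_i\wedge\rho_j\le\varepsilon$. The modification changes $\sum_k\rho_k$ by at most $\varepsilon$ in $L^1$. It increases the roughness, and each overlap $\iint\rho_k\wedge\rho_l$, by at most $\varepsilon$.

Work in one cell. Since $p>d$, there is $\xi\neq0$ with $\xi^\top A_i=\xi^\top A_j$. Let $\phi_n(x,y)$ be the fractional part of $n\,\xi\cdot(y-A_ix)$. It is constant along the branches of both streams. For $\phi\in[0,1)$ and $a,b\ge0$, put

$$\Pi_\phi(a,b)=\begin{cases}(a+b,\,0)&\text{if }\phi\,(a+b)<a,\\(0,\,a+b)&\text{otherwise.}\end{cases}$$

Then $\int_0^1\Pi_\phi(a,b)\,d\phi=(a,b)$, and $(a,b)\mapsto\Pi_\cdot(a,b)$ is Lipschitz with values in $L^1(0,1)$.

Divide the cell into cubes $L$ of side $\delta$, with centers $x_L$. Over a cube $L'$ filling all but a fraction $\delta$ of $L$, rearrange the two streams so that their densities at $x_L$ become $\Pi_{\phi_n}(\rho_i,\rho_j)(x_L,\cdot)$.

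As $n\to\infty$, the Riemann–Lebesgue lemma shows that $\phi_n$ becomes uniform on $[0,1)$ and independent of any fixed measurable function. The new densities therefore converge weakly to the old ones. Their masses can be corrected by factors tending to $1$, and the cost (5) tends to $0$.

At a point $(x,y)$ above $L'$, each new density is a component of $\Pi_{\phi_n(x,y)}$, applied to $(\rho_i,\rho_j)$ with one argument translated by $O(\delta)$ in $y$. Translations are continuous in $L^1$. So, letting $n\to\infty$ and then $\delta\to0$, the new pair differs from $\Pi_{\phi_n}(\rho_i,\rho_j)$ by $o(1)$ in $L^1$. The latter pair has sum $\rho_i+\rho_j$ and minimum $0$. The other overlaps do not increase in the limit, by Jensen's inequality in $\phi$ and the concavity of the minimum. This gives the required modification.

*Step 3: conclusion.* Apply Step 2 to all pairs in turn. Since

$$\max_k\rho_k\ge\sum_k\rho_k-\sum_{k<l}\rho_k\wedge\rho_l,$$

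Lemma 3 and closedness show that $(\lambda_u*g,\mathcal R(u))$ is attainable. □

### 6.4 Proof of Theorem 1(b)

**Proposition 2.** *Let $q\le2$ and let $(\lambda,J,S)$ be admissible. Put $r=\int\operatorname{tr}dS$ if $q=2$, and $r=\int|dJ/d\lambda|^qd\lambda$ if $q<2$. Then $(\lambda_a,r)$ is attainable by unordered predictors.*

For compactly supported $g$, the triple $(\lambda_u,J_u,S_u)*g$ is admissible, and its value of $r$ is at most $\mathcal R(u)$ by Jensen's inequality. So Theorem 1(b) follows from Proposition 2 and Lemma 2.

*Proof. Step 1: smoothing.* Mollify the triple in $(x,y)$. Then compose with a contraction of $\Omega$ into its interior, of ratio $t$ close to $1$, and multiply $J$ by $t$ and $S$ by $t^2$. This gives a smooth admissible triple.

Mix it, with a small weight $\varepsilon$, with $(g_0(y),0,0)$. Here $g_0$ is a smooth compactly supported density that is positive on the $y$-support of the triple. Finally add $\varepsilon\lambda I$ to $S$, which does not affect (3).

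These operations increase $r$ arbitrarily little, and the new $\lambda$ dominates a function arbitrarily close to $\lambda_a$ in $L^1$. We may therefore assume that the triple is smooth, and that

$$v=J/\lambda,\qquad\Sigma=S/\lambda-v\otimes v$$

extend to bounded uniformly continuous functions with $\Sigma\succeq\varepsilon I$.

*Step 2: one dominant slope.* Fix a small $\eta>0$ and then a large integer $m$. Choose probability measures $\nu_0(x,y)$ on $m^{-1}\mathbb Z^{p\times d}$ that depend continuously on $(x,y)$, are carried within $O(1/m)$ of $v(x,y)$, and are Dirac masses outside a set of volume $\eta$. To do so, round $v$ on small cubes and interpolate near their faces.

We choose $\nu_1$ so that $(1-\eta)\nu_0+\eta\nu_1$ has mean $v$ and covariance $\Sigma$. This prescribes for $\nu_1$ a mean $v_1=v+O(1/(\eta m))$ and a covariance $\Sigma_1=\Sigma/\eta+O(1/(\eta m)^2)$, which is positive definite for large $m$. Take $\nu_1$ uniform on the $2pd$ points $v_1\pm\sqrt{pd}\,\Sigma_1^{1/2}e_k$.

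Draw a matrix from the mixture, and round its entries independently and without bias to neighboring points of $m^{-1}\mathbb Z$. Rounding preserves the mean and the expected $2\times2$ minors. Let $\rho_A(x,y)$ be $\lambda(x,y)$ times the probability of the outcome $A$. We get finitely many continuous, compactly supported functions with

$$\sum_A\rho_A=\lambda,\qquad\sum_A\rho_AA=J,\qquad\sum_A\rho_A\big(A^k_\alpha A^i_\beta-A^k_\beta A^i_\alpha\big)=S^{ki}_{\alpha\beta}-S^{ki}_{\beta\alpha}. \tag{6}$$

Moreover, $\max_A\rho_A\ge(1-\eta)\lambda$ outside a set of volume $\eta$.

For $q=2$ we have $\sum_A\rho_A|A|^2=\operatorname{tr}S+O(m^{-2})\lambda$. For $q<2$, Hölder's inequality gives $\sum_A\rho_A|A-v|^q\le C(m^{-q}+\eta^{1-q/2})\lambda$. In both cases $\sum_A|A|^q\iint\rho_A\to r$ as $m\to\infty$ and then $\eta\to0$.

By Lemma 3 it remains to construct flows whose stream densities approach the $\rho_A$ in $L^1$, and whose roughness approaches $\sum_A|A|^q\iint\rho_A$. From now on the $\rho_A$ are fixed.

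*Step 3: discretization.* Take the standard (Kuhn) triangulation of $\Omega$ with mesh $\delta\to0$, and order the vertices of each simplex increasingly. Put $s=\delta/m$ and $G=s\mathbb Z^p$.

A *$j$-chain* is a finitely supported signed measure on $G^{j+1}$. Let $d_i$ be the marginal that forgets coordinate $i$, and let $\partial=\sum_i(-1)^id_i$. For a simplex $\tau$, let $d_i\tau$ be the facet omitting vertex $i$. For a family of chains $\pi_\tau$, write $\pi_{\partial\tau}=\sum_i(-1)^i\pi_{d_i\tau}$.

Call a family of chains *negligible* if, uniformly in $\tau$, its coefficients are $o(s^p)$ and it is carried by tuples of diameter $O(s)$ in a fixed bounded set. Such chains have total variation $o(1)$.

For $\tau=[x_0,\dots,x_j]$ define

$$\pi^0_\tau=s^p\sum_A\sum_{z\in G}\rho_A(x_0,z)\,\big[z,\ z+A(x_1-x_0),\dots,z+A(x_j-x_0)\big].$$

By uniform continuity, $d_i\pi^0_\tau-\pi^0_{d_i\tau}$ is negligible. We shall remove this defect exactly in dimensions $j\le2$.

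Let $\psi_z(y)=\psi((y-z)/s)$, $z\in G$, be a smooth partition of unity with $\psi$ compactly supported. In the manner of Whitney (1957), associate with a compactly supported $j$-current $\Gamma$ in $\mathbb R^p$ the chain

$$\Psi\Gamma(z_0,\dots,z_j)=\Gamma(\psi_{z_0}\,d\psi_{z_1}\wedge\dots\wedge d\psi_{z_j}).$$

Since $\sum_z\psi_z=1$, we have $\partial\Psi=\Psi\partial$. For $\dim\tau=j\le2$, define a $j$-current by

$$\Gamma_\tau(\omega)=\sum_A\int_{\mathbb R^p}\int_\tau\rho_A(x,y)\,A^*(\omega(y))\,dy ,$$

where $A^*(\omega(y))$ is a constant $j$-form in $x$. By (6) and Stokes' theorem, equation (2) gives $\partial\Gamma_\tau=\Gamma_{\partial\tau}$ for edges, and equation (3) gives it for triangles.

Let $\Theta[z_0,\dots,z_j]$ be $\Psi$ applied to the affine simplex with these vertices, averaged over translations in $[0,s)^p$. The map $\Theta$ commutes with $\partial$ and with lattice translations, and it preserves the mass of $0$-chains.

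The family $\Psi\Gamma_\tau-\Theta\pi^0_\tau$ is negligible. Indeed, after the substitution $y\mapsto y+A(x-x_0)$, the coefficients of the two chains are given by the same integrals, except that $\rho_A$ is evaluated at points $O(\delta)$ apart. The integrands are $O(s^{-j})$ on a domain of measure $O(s^{p+j})$.

Define a linear map $H$ from $j$-chains to $(j+1)$-chains by induction on $j$. For a tuple $\mathbf z$, the chain $(\mathrm{id}-\Theta-H\partial)\mathbf z$ is a cycle, of mass zero when $j=0$. Obtain $H\mathbf z$ by prefixing $z_0$ to each of its tuples. Then

$$\mathrm{id}-\Theta=\partial H+H\partial .$$

The map $H$ commutes with translations and, in lattice units, does not depend on $\delta$. So it preserves negligible families. For $\dim\tau\le2$, set

$$\tilde\pi_\tau=\Psi\Gamma_\tau+\partial H\pi^0_\tau+H\pi^0_{\partial\tau}.$$

Then $\partial\tilde\pi_\tau=\tilde\pi_{\partial\tau}$ exactly, and

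$$\tilde\pi_\tau-\pi^0_\tau=(\Psi\Gamma_\tau-\Theta\pi^0_\tau)+H(\pi^0_{\partial\tau}-\partial\pi^0_\tau)$$

is negligible.

*Step 4: consistent marginals.* At a vertex $a$, put $\pi_a=\tilde\pi_a$. On an edge $ab$, the boundary identity says that $\pi_a-d_1\tilde\pi_{ab}=\pi_b-d_0\tilde\pi_{ab}$. Place this negligible measure on the diagonal of $G^2$ and add it to $\tilde\pi_{ab}$. The result $\pi_{ab}$ has marginals $\pi_a$ and $\pi_b$.

On a triangle $abc$, let $\gamma_{ab},\gamma_{bc},\gamma_{ac}$ be $\pi_{ab},\pi_{bc},\pi_{ac}$ minus the corresponding marginals of $\tilde\pi_{abc}$. They are negligible, and they have common vertex marginals $\gamma_a,\gamma_b,\gamma_c$. By the boundary identity, $\gamma_{ab}+\gamma_{bc}-\gamma_{ac}$ is carried by the diagonal. Its first marginal is $\gamma_b$, so it equals $\gamma_b$ placed on the diagonal. It follows that

$$\pi_{abc}=\tilde\pi_{abc}+\sum\gamma_{ab}(y,z)[y,z,z]+\sum\gamma_{bc}(y,z)[y,y,z]-\sum\gamma_b(y)[y,y,y]$$

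has marginals $\pi_{ab},\pi_{bc},\pi_{ac}$. In dimensions $j\ge3$, put $\pi_\tau=\pi^0_\tau$.

Next we restore positivity. Let $\beta_j$ be the law of $(Z+N_0,\dots,Z+N_j)$, where the variables are independent, $Z$ is uniform on the points of $G$ in a large fixed cube, and the $N_i$ are uniform on $G\cap[-Cs,Cs]^p$. Then $d_i\beta_j=\beta_{j-1}$. For large $C$, the coefficients of $\beta_j$ are at least a constant times $s^p$ on the supports of all the negligible families above. Put

$$\hat\pi_\tau=\pi_\tau+\frac{\kappa}{\max(j,2)}\,\beta_j,\qquad j=\dim\tau,$$

where $\kappa\to0$ slowly enough as $\delta\to0$. Then

$$\hat\pi_\tau\ge0,\qquad d_i\hat\pi_\tau\le\hat\pi_{d_i\tau},\quad\text{with equality if }\dim\tau\le2, \tag{7}$$

and $\|\hat\pi_\tau-\pi^0_\tau\|_1=o(1)$ uniformly.

With the supports fixed, (7) defines a rational polyhedral cone, so we may take all coefficients rational. The vertex masses are equal and tend to $1$, and we normalize them to $1$. Let $Q$ be a common denominator.

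*Step 5: gluing.* We turn the consistent marginals into a finite cover, an idea familiar from graphical models (Vontobel, 2013). For a nonnegative integer chain $\pi$, let $\ell[\pi]$ be the multiple-valued map on $\tau$ whose branches are the affine interpolants of its tuples. All the slopes that occur are bounded independently of $\delta$.

We construct an unordered predictor $u$ of size $Q$, by induction on $j=\dim\tau$, such that

$$u|_\tau=\ell[Q\hat\pi_\tau]\cup w_\tau,\qquad \frac1{Q|\tau|}\int_\tau\sum_l|Dw_{\tau,l}|^q=o(1)\quad\text{uniformly in }\tau. \tag{8}$$

For $j\le2$ take $w_\tau$ empty. The pieces agree on common faces by (7).

Let $j\ge3$. On the facet $d_i\tau$, removing $\ell[Q\hat\pi_\tau]$ from $u$ leaves

$$\ell\big[Q(\hat\pi_{d_i\tau}-d_i\hat\pi_\tau)\big]\cup w_{d_i\tau}.$$

These remainders agree where facets meet, since each is the same difference of multisets. They form a Lipschitz map on $\partial\tau$ whose mean energy is $o(Q)$.

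Extend this map constantly along rays from the barycenter, up to a concentric copy of $\tau$ of ratio $t$. Fill that copy with a rescaling of a fixed Lipschitz extension given by (F1). This is a standard device for Sobolev maps (Bethuel, 1991). Because $j>q$, the integral $\int_0^1\varrho^{j-1-q}d\varrho$ is finite, so the radial part has mean energy $o(Q)$. The energy of the inner part is proportional to $t^{j-q}$. A small $t$ gives (8).

Thus $\mathcal R(u)\to\sum_A|A|^q\iint\rho_A$. Take $\lfloor M/Q\rfloor$ translates of $u$ by vectors equidistributed in $[0,s)^p$, completed by constants. This is a flow whose cells are the $d$-simplices. Since $\|\hat\pi_\tau-\pi^0_\tau\|_1=o(1)$, the density of its stream of slope $A$ tends to $\rho_A$ in $L^1$ as $\delta\to0$. □

### 6.5 Proof of Theorem 2

We use the notation of Section 4 and argue by contradiction. Suppose that, for infinitely many $n$, there are arbitrarily small $\theta>0$ for which $\liminf_M M^{2/p}\mathcal E_M^\star(r_n)=V_\infty$ under $f^{n,\theta}$.

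For each such pair, choose $\mathcal B$-valued predictors of roughness at most $r_n$ that realize this limit along a sequence of sizes. By Lemma 1 and the uniqueness of the minimizer of $\mathcal Z$, their point measures converge to $\lambda^{n,\theta}$.

*Step 1: efficient points are separated.* The argument adapts the usual proof that optimal quantizers are well spaced (Gruber, 2004). Put $\ell=M^{-1/p}$. For $x\in\Omega_0$, call a point of $c(x)\cap\mathcal B(1)$ *crowded* if another point of the multiset lies within $\varepsilon\ell$ of it. Let $b(x)$ be the number of crowded points, with $b=0$ off $\Omega_0$. We claim that, for some $\varepsilon>0$ depending only on $p$,

$$M^{-1}\int b(x)\,dx\to0. \tag{9}$$

With $\kappa=2Z_p/p$, define for a finite multiset $a$

$$F_x(a)=M^{2/p}\int\lambda^{n,\theta}(x,y)^{1+2/p}\operatorname{dist}(y,a)^2dy+\kappa\,\frac{\#a}M .$$

By (1), for every $x$,

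$$\liminf_M\inf_aF_x(a)\ge\min_{t>0}\big(Z_pt^{-2/p}+\kappa t\big)=Z_p+\kappa.$$

Our predictors satisfy $\int F_x(c(x))\,dx\to Z_p+\kappa$.

Fix $x\in\Omega_0$ and start from $c(x)$. As long as some point of $\mathcal B(2)$ is farther than $\Lambda\ell$ from the current set, add it. The squared distance then drops by at least $\Lambda^2\ell^2/2$ on a ball of radius $\Lambda\ell/4$. For a large constant $\Lambda=\Lambda(p)$, this does not increase $F_x$. When the process stops, the Voronoi cell of each point in $\mathcal B(3/2)$ lies within $\Lambda\ell$ of that point, because the cell is convex and $M$ is large.

Consider the graph on the crowded points and their neighbors in $c(x)$, with an edge between points at distance at most $\varepsilon\ell$. It has no isolated vertex. Two-color a spanning forest and delete the larger color class. This deletes $N\ge b(x)/2$ points, each within $\varepsilon\ell$ of a retained point. The first term of $F_x$ increases by at most $C\Lambda^p(2\Lambda\varepsilon+\varepsilon^2)N/M$, which is at most $\kappa N/(2M)$ for small $\varepsilon$. Hence

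$$F_x(c(x))-\frac{\kappa\,b(x)}{4M}\ge\inf_aF_x(a).$$

Fatou's lemma gives (9).

For each fixed $n$, a diagonal choice as $\theta\to0$ now yields predictors with sizes tending to infinity, roughness at most $r_n$, property (9), and point measures tending to $\lambda^{n,0}$. Above the frame $\mathring\Omega\setminus\Omega_1$, the measure $\lambda^{n,0}$ is carried by finitely many affine graphs of slopes $\pm P$.

*Step 2: the slopes are forced.* Let $\mathcal O=\{\pm P\}$ if $p\ge3$, and $\mathcal O=SO(2)P$ if $p=2$. All elements of $\mathcal O$ have the same $2\times2$ minors as $P$, and the linear span of $\mathcal O$ is $\mathbb R\mathcal O$. Let $\mathcal L(\lambda,J)$ denote the left sides of (2) and (3), evaluated at $(\lambda,J,\lambda\,P\otimes P)$.

We shall make a further diagonal choice of predictors $c^n$, with sizes tending to infinity, that satisfy (9) and

$$\lambda_{c^n}\to\bar\lambda=\tfrac12\big(g(y-Px)+g(y+Px)\big),$$

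where $g$ is the density of $W$. We shall also find measurable $\hat A_j(x)\in\mathcal O$ such that $\hat J_n=M^{-1}\sum_j\hat A_j\,\delta_{c^n_j(x)}(dy)\,dx$ satisfies

$$\mathcal L(\lambda_{c^n},\hat J_n)=\operatorname{div}_{x,y}\Xi_n, \tag{10}$$

where the measures $\Xi_n$ tend to $0$ in total variation.

*Unordered predictors, $q>2$.* Let $A'$ be the left $p\times p$ block of $A$, and put $N(A)=(\operatorname{tr}A')^2-\operatorname{tr}(A'^2)$. Write $A'=tI+A_s+A_a$, with $A_s$ symmetric and traceless and $A_a$ antisymmetric. Then

$$N(A)=p(p-1)t^2-|A_s|^2+|A_a|^2\le(p-1)|A|^2,$$

with equality exactly on $\mathbb R\mathcal O$.

Fix $n$. Along a subsequence, $J_c$ converges to a measure $v\lambda^{n,0}$ solving (2). The affine graphs above the frame meet only over a null set of $x$. Near any other point of a graph $y=w\pm Px$, test (2) with a cutoff times $(y-w\mp Px)_i$. This shows that $v$ equals the slope of that graph.

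Let $\zeta\in C_c^\infty(\mathring\Omega)$ equal $1$ near $\Omega_1$. Test (3), with $i=\beta$, against $\zeta(x)y_\alpha$, and sum over distinct $\alpha,\beta\le p$. This expresses $M^{-1}\sum_j\int\zeta N(Dc_j)$ as the integral against $J_c$ of a continuous function supported above the frame. Its limit is therefore the same as for the affine maps $\sigma Px+W_n$, namely $N(P)\int\zeta$. Since $q>2$, the quantities $N(Dc_j)$ are uniformly integrable, and we may let $\zeta\uparrow1$. Thus

$$M^{-1}\sum_j\int N(Dc_j)\to p(p-1).$$

Choose $c^n$ so that this convergence persists. Let $A$ be a limit in law of the slope of $c^n$ at a uniformly chosen $x$ and $j$. Then

$$p=\frac{\mathbb EN(A)}{p-1}\le\mathbb E|A|^2\le(\mathbb E|A|^q)^{2/q}\le p .$$

Equality throughout gives $A\in\mathbb R\mathcal O$ and, because $q>2$, also $|A|^2=p$. So $A\in\mathcal O$ almost surely. Let $\hat A_j$ be a nearest point of $\mathcal O$ to $Dc^n_j$. Then $M^{-1}\sum_j\int|Dc^n_j-\hat A_j|^2\to0$, and (10) follows from (2) and (3).

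*Ordered predictors, $q>1$.* Fix $n$ and pick a branch uniformly at random. By Markov's inequality and Rellich's theorem, its laws are tight in $L^q$. Any limit in law $U$ lies in $W^{1,q}$ and satisfies $\mathbb E\lambda_U=\lambda^{n,0}$.

Hence $DU=\sigma(x)P$ on the frame, with $\sigma(x)=\pm1$. The first two rows of $DU$ are curl-free, which forces $\nabla\sigma=0$. The frame is connected, so $U$ is affine there, and $\int_\Omega DU=\pm P$. The map $u\mapsto\int Du$ is continuous for $L^q$ convergence on bounded subsets of $W^{1,q}$. We can therefore choose $c^n$ and signs $\sigma_j$ with

$$M^{-1}\sum_j\Big|\int Dc^n_j-\sigma_jP\Big|\to0 .$$

Any limit in law of $\sigma_jDc^n_j(x)$, for uniform $x$ and $j$, has mean $P$ and $q$-th moment at most $|P|^q$. By strict convexity it equals $P$. Thus $M^{-1}\sum_j\int|Dc^n_j-\sigma_jP|\to0$.

Take $\hat A_j=\sigma_jP$, so that $\hat J_n=\mu P$ with $\mu=M^{-1}\sum_j\sigma_j\delta_{c^n_j(x)}(dy)\,dx$. The first group of equations in (10) follows from (2). Summing (2) over the branches with the signs $\sigma_j$ shows that $\nabla_x\mu+P^\top\nabla_y\lambda_{c^n}$ is the divergence of a measure tending to $0$. Its exterior products with the rows of $P$ are the second group of equations in (10).

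*Step 3: the mean velocity vanishes.* Along a subsequence, $\hat J_n\to\bar J$. This limit takes values in $\mathbb R\mathcal O$, is dominated by a multiple of $\bar\lambda$, and solves (2) with $\bar\lambda$. So does

$$J^0=\tfrac12\big(g(y-Px)-g(y+Px)\big)P.$$

The difference $\bar J-J^0$ has compact support and zero divergence in $y$. For $B\in\mathbb R\mathcal O$ and $\eta\ne0$, the equation $B^\top\eta=0$ forces $B=0$. Taking Fourier transforms gives $\bar J=J^0$. In particular, on $O=\Omega_0\times\{|y|<1/2\}$ we have $\bar\lambda=\lambda_0$ and $\bar J=0$.

*Step 4: the contradiction.* Remove the crowded points from $\lambda_{c^n}$ and $\hat J_n$. Then convolve both in $y$ with the uniform density on $\mathcal B(\varepsilon\ell/2)$. On $O$ the balls around the remaining points are disjoint. We obtain uniformly bounded functions $a_n$ and $B_n$, with $B_n\in\mathbb R\mathcal O$ and

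$$p\,a_n^2-|B_n|^2=0 .$$

By (9) and Step 3, $(a_n,B_n)\to(\lambda_0,0)$ weak-$*$. By (9) and (10), $\mathcal L(a_n,B_n)$ is the divergence of a field tending to $0$ in $L^1(O)$.

We check that Lemma 5 applies to the form $pa^2-|B|^2$ on $\mathbb R\times\mathbb R\mathcal O$. Let $B=tA$ with $A\in\mathcal O$, and suppose that the symbol of $\mathcal L$ at $(\xi,\eta)\neq0$ annihilates $(a,B)$. Writing $B^i$ and $P^i$ for rows, this means

$$a\xi+B^\top\eta=0,\qquad \xi\wedge B^i+a\,(P^\top\eta)\wedge P^i=0\quad(1\le i\le p).$$

Taking squared norms gives

$$a^2|\xi|^2=t^2|\eta|^2,\qquad t^2\big(p|\xi|^2-|P\xi|^2\big)=(p-1)\,a^2|\eta|^2 .$$

If $a=0$, then $t\xi=0$ and $t\eta=0$, so $t=0$. If $a\ne0$, then $\xi$ lies in the row space of $P$, and the second identity becomes $t^2|\xi|^2=a^2|\eta|^2$. Together with the first, this gives $t^2=a^2$. In both cases $pa^2-|B|^2=0$.

Lemma 5 now yields $0=p\lambda_0^2$, which is false. □

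### 6.6 Proofs of Proposition 1 and Corollary 1

For Proposition 1(i), suppose that $\mathcal D(\lambda)\le r$. A uniformly chosen branch of an approximating sequence is tight in $L^q$. Any limit $U$ satisfies $\mathbb E\lambda_U=\lambda$, and $\mathbb E\int|DU|^q\le r$ by lower semicontinuity. Conversely, given $U$, take independent copies and approximate each in $W^{1,q}$ by a Lipschitz $\mathcal B$-valued function. The law of large numbers gives $\mathcal D(\mathbb E\lambda_U)\le\mathbb E\int|DU|^q$.

For (ii), let $V'$ be the stated infimum. If $\mathcal D(\lambda)\le r$, a weak limit of the triples $(\lambda_{u_n},J_{u_n},S_{u_n})$ is admissible and has $\int\operatorname{tr}dS\le r$. Hence $V'\le V(r)$. Proposition 2 and Lemma 2(i) give $\limsup M^{2/p}\mathcal E^\star_M(r)\le V'$, so $V(r)\le V'$ by Section 6.1.

For Corollary 1, every predictor containing the grid satisfies $h_c\le C\eta_n^{-2/p}$ on $\Omega\times\mathcal B$. Its normalized distortions under $f$ and $\hat f_n$ therefore differ by at most $C\eta_n^{-2/p}\|\hat f_n-f\|_1$. Let $M_n'\sim M_n$ be the number of branches outside the grid. Adding constant branches does not increase roughness, so

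$$\mathcal E^\star_{M_n}(r)\le\mathbb E[\mathcal E(\hat c_n)]\le\mathcal E^\star_{M_n'}(r)+M_n^{-2/p}\big(2C\eta_n^{-2/p}\varepsilon_n+o(1)\big).$$

Now apply (4). □

## A Technical Lemmas

The first lemma is a version of the classical construction of quantizers with a given point density (Bucklew, 1984).

**Lemma 4.** *Let $a\ge0$ be integrable with bounded support in $\mathbb R^p$, and let $n_M/M\to\int a>0$. There are uniformly bounded multisets $b_M$ of size $n_M$ such that $M^{-1}\sum_{w\in b_M}\delta_w\to a(y)\,dy$ and, for all $T>0$ and all integrable $\varphi\ge0$,*

$$\limsup_M\int\varphi\,\big(M^{2/p}\operatorname{dist}(\cdot,b_M)^2\wedge T\big)\le\int\varphi\,\big(Z_pa^{-2/p}\wedge T\big).$$

*Proof.* In each dyadic cube $C$ of side $2^{-k}$, place an optimal quantizer of the uniform distribution with $\lfloor n_M\int_Ca/\int a\rfloor$ points. Put the leftover points at the origin. Let $a_k$ and $\varphi_k$ denote the averages over these cubes.

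Let $k=k(M)\to\infty$ slowly enough. Then the point measures converge to $a$. Uniformly over the cubes where $a_k>0$, the mean of $M^{2/p}\operatorname{dist}^2$ is at most $(1+o(1))Z_pa_k^{-2/p}$. By Jensen's inequality, the mean of its truncation on every cube is at most $(1+o(1))(Z_pa_k^{-2/p}\wedge T)$. The claim follows because $a_k\to a$ and $\varphi_k\to\varphi$ in $L^1$. □

The second lemma combines the quadratic theorem of compensated compactness with a weak-type estimate. Conti et al. (2011) treat the div-curl lemma under a similar $L^1$ hypothesis.

**Lemma 5.** *Let $\mathcal L=\sum_kL_k\partial_k$ have constant coefficients. Let $\Phi$ be a quadratic form that vanishes on the kernel of $\sum_k\xi_kL_k$ for every $\xi\neq0$. Suppose that $w_n\to w$ weak-$*$ in $L^\infty(O)$, with $O$ open, and that $\mathcal Lw_n=\operatorname{div}\Xi_n$ with $\|\Xi_n\|_1\to0$. Then $\Phi(w_n)\to\Phi(w)$ in the sense of distributions.*

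*Proof.* By Tartar (1979, Theorem 11), the conclusion holds for such $\Phi$ whenever $w_n\to w$ weakly in $L^2_{\rm loc}$ and $\mathcal Lw_n$ is precompact in $H^{-1}_{\rm loc}$.

For a cutoff $\chi$, put $k_n=(1-\Delta)^{-1/2}(\chi\,\mathcal Lw_n)$. Since $w_n$ is bounded, the Calderón–Zygmund estimates show that $k_n$ is bounded in $L^4$. Since $\chi\mathcal Lw_n=\operatorname{div}(\chi\Xi_n)-\Xi_n\nabla\chi$, the weak $(1,1)$ estimate shows that $k_n\to0$ in weak $L^1$. By interpolation, $k_n\to0$ in $L^2$. Thus $\mathcal Lw_n\to0$ in $H^{-1}_{\rm loc}$. □
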